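\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption A1}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\DTV}{DTV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Voronoigram Revisited: A Short Proof of Minimax Optimality From Line Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Voronoigram, which estimates a function of bounded variation (BV) from noisy values at $n$ random points of $(0,1)^d$ by total variation (TV) denoising on their Voronoi graph. Hu, Green and Tibshirani proved that, with unit or clipped edge weights, its squared $L^2$ risk over bounded BV functions is of the minimax order $n^{-1/d}$, up to log factors. Their argument passes to a neighborhood graph, then to a lattice, and ends with spectral estimates for the lattice. We give a short proof that stays on the Voronoi graph. Adding up the jumps of a piecewise constant function along a segment, and averaging over one endpoint, inverts the graph difference operator explicitly. The entries of the inverse are signed volumes of shadows cast by Voronoi faces, and the shadow of a distant face fits inside a thin cylinder. The resulting bound has fewer log factors and covers a wider range of tuning parameters. We also give a short derivation of the large-sample limit of the Voronoi TV functional, under weaker assumptions.
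\end{abstract}

\section{Introduction}

Suppose that we are given $n$ observations from the nonparametric regression model
\begin{equation}
\label{eq:model}
y_i = f_0(x_i) + z_i, \quad i=1,\dots,n,
\end{equation}
where the design points $x_i$ are i.i.d.\ from a distribution $P$ on $\Omega=(0,1)^d$, $d \geq 2$, and the errors $z_i$ are i.i.d.\ $N(0,\sigma^2)$, independent of the design. To allow $f_0$ to jump, we measure its regularity by the total variation
\[
\TV(f) = \sup\bigg\{ \int_\Omega f \operatorname{div}\psi \,dx : \psi \in C_c^1(\Omega;\R^d),\ \sup_x \|\psi(x)\| \leq 1 \bigg\},
\]
where $\|\cdot\|$ is the Euclidean norm. We write $\BV(\Omega)$ for the integrable functions with $\TV(f)<\infty$, and $\BV_\infty(L,M)$ for those with $\TV(f) \leq L$ and $\|f\|_{L^\infty} \leq M$. The distribution $P$ will have a density, so almost surely the values $f_0(x_i)$ do not depend on the representative chosen for $f_0$.

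\subsection{The Voronoigram}

The Voronoi cell $V_i$ consists of the points of $\Omega$ whose unique nearest design point is $x_i$. Let $w_{ij} = \cH^{d-1}(\partial V_i \cap \partial V_j)$ be the surface area shared by two distinct cells, and let $E$ be the set of pairs $\{i,j\}$ with $w_{ij}>0$. For $\theta \in \R^n$ and edge weights $a_{ij}$, put
\[
f_\theta = \sum_{i=1}^n \theta_i 1_{V_i}, \qquad
\DTV(\theta;a) = \sum_{\{i,j\} \in E} a_{ij}|\theta_i-\theta_j|.
\]
The Voronoigram, suggested by \citet{koenker} and developed by \citet{hgt}, is
\begin{equation}
\label{eq:estimator}
\hat f = f_{\hat\theta}, \qquad
\hat\theta = \argmin_{\theta\in\R^n} \; \frac12\|y-\theta\|^2 + \gamma \DTV(\theta;a).
\end{equation}
The risk theory of \citet{hgt} concerns two choices of weights on $E$:
\begin{equation}
\label{eq:weights}
a_{ij} = 1 \quad \text{(unit)}, \qquad
a_{ij} = \max\{c_0,\, n^{(d-1)/d} w_{ij}\} \quad \text{(clipped)},
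\end{equation}
where $c_0>0$ is any constant. We have rescaled so as to treat both at once. Their weights are $a_{ij}/\tau_n$ and their tuning parameter is $\lambda=\tau_n\gamma$, with $\tau_n=1$ in the unit case and $\tau_n=n^{(d-1)/d}$ in the clipped case.

Their main result (Theorem 2 there) is as follows. If the density of $P$ is bounded above and below by positive constants, and $\gamma=\kappa\sigma(\log n)^{1/2+\alpha}$ for any $\alpha>1$ and a constant $\kappa>0$, then for large $n$ and all $f_0 \in \BV_\infty(L,M)$,
\begin{equation}
\label{eq:hgt}
\E\|\hat f-f_0\|_{L^2(P)}^2 \leq C\bigg(
\frac{\sigma L(\log n)^{5/2+\alpha+1/d}}{n^{1/d}}
+ \frac{(\log n)^{1+\alpha}}{n}
+ \frac{LM(\log n)^{1+1/d}}{n^{1/d}} \bigg).
\end{equation}
Our purpose is to give a simple proof of this bound.

\subsection{Where is the difficulty?}

The penalty has to dominate the noise. That is, with $\bar z$ the average of the errors, one needs $\sum_i (z_i-\bar z)\theta_i \leq \gamma\DTV(\theta;a)$ for all $\theta$ at once, or some substitute for this. On a lattice, such an inequality follows from estimates on the pseudoinverse of the edge incidence matrix, whose singular vectors are explicit. On a random Voronoi graph they are not.

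\citet{hgt} therefore reduce to a lattice. They compare the Voronoi graph with a neighborhood graph, using a topological connectivity lemma, a count of paths, and a Vapnik--Chervonenkis (VC) bound. They compare the neighborhood graph with a coarse lattice by block averaging. They then prove a risk bound in terms of this surrogate operator, and insert the known spectral estimates.

However, any linear rule that recovers $\theta$ from its edge differences, up to an additive constant, can play the part of the pseudoinverse. The Voronoi diagram supplies one: walk in a straight line from $x_i$ to a uniformly distributed point, add up the jumps of $f_\theta$, and take the expectation. This walk crosses a face of diameter $r$ at distance $\rho$ with probability $O((r/\rho)^{d-1})$. Summing the squares of these probabilities over $i$ is all that the noise bound requires.

\subsection{Summary of contributions}

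Our Theorems \ref{thm:limit}--\ref{thm:lower} are numbered to match their counterparts in \citet{hgt}.

\begin{itemize}
\item Our main contribution is a short proof of \eqref{eq:hgt}, for both choices of weights and every $d \geq 2$ (Theorem \ref{thm:upper}). One elementary statement, Lemma \ref{lem:segments}, replaces the graph comparisons, the surrogate operator and the spectral estimates. The whole proof is in Sections \ref{sec:basic}, \ref{sub:empirical} and \ref{sub:population}. Its outside inputs are the binomial and Gaussian tail bounds, and smooth approximation of BV functions.

\item The proof saves a factor of $(\log n)^{1+1/d}$ in both leading terms of \eqref{eq:hgt}. It also applies to every $\gamma$ above a threshold that is lower than the original choice.

\item We prove the other principal result of that paper, the limit of the Voronoi TV functional, by dominated convergence and the Efron--Stein inequality (Theorem \ref{thm:limit}). This is not needed for the risk bound.
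\end{itemize}

\subsection{Related work}

The closest work is \citet{hgt}, and we know of no other proof of \eqref{eq:hgt}. We use none of its lemmas, but we keep its outline: bound the in-sample error by discrete TV, bound discrete TV by continuum TV, and extrapolate. The formula \eqref{eq:face} for the expected area of a face and the approach to extrapolation also come from that paper.

\paragraph{TV denoising on graphs.}
The passage from an inverse of the incidence matrix to a risk bound, in Lemma \ref{lem:empirical}, is the standard one; see \citet{wang} and \citet{hutter}, who use the pseudoinverse. The graph comparison method that we avoid was developed by \citet{padilla18,padilla20}. More recently, \citet{chatterjee} gave pointwise formulas for TV denoising on graphs, and \citet{zhang} obtained sharp bounds for piecewise constant signals on the planar lattice.

\paragraph{Integration along segments.}
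Identity \eqref{eq:inverse} below is Sobolev's integral representation, written for a piecewise constant function. \citet{glitzky} used this representation, together with estimates of the resulting weakly singular integrals, to prove discrete Sobolev--Poincar\'e inequalities on Voronoi meshes. The path formed by the Voronoi cells along a segment appears in \citet{dobkin}. Averaging over random rays to get a flow that decays like $\rho^{1-d}$ is a classical route to the transience of $\mathbb{Z}^d$ for $d \geq 3$ \citep[Chapter 2]{lyons}. What we add is the observation that this construction controls the noise in \eqref{eq:estimator} directly, with no condition on the shapes of the cells.

\paragraph{Voronoi approximation of sets.}
For indicator functions and Poisson designs, the extrapolation error of Lemma \ref{lem:extrapolate} was studied by \citet{heveling} and \citet{reitzner}, and the surface area functional by \citet{yukich}. Our use of the Efron--Stein inequality for a Voronoi functional follows \citet{heveling}.

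\section{Setup and basic properties}
\label{sec:basic}

\begin{assumption}
The distribution $P$ has a density $p$ with $0<p_{\min} \leq p(x) \leq p_{\max}<\infty$ for all $x \in \Omega$.
\end{assumption}

This assumption and the model \eqref{eq:model} are in force throughout. The letters $c,C$ denote positive constants, depending only on $d,p_{\min},p_{\max},c_0$, that may change from one occurrence to the next. We take $n$ larger than a constant of the same kind. We write $\mu$ for Lebesgue measure, $B(s,\rho)$ for an open ball, and $f(x_{1:n})=(f(x_1),\dots,f(x_n))$.

\subsection{Faces and weights}

The design points are almost surely distinct. Let $H_{ij}$ be the hyperplane bisecting $x_i$ and $x_j$. Let $Z$ be the set of points equidistant from some three design points, which is a finite union of affine subspaces of dimension $d-2$. The \emph{face} $F_{ij}$ is the set of points of $\Omega$ whose nearest design points are exactly $x_i$ and $x_j$. It differs from $\partial V_i\cap\partial V_j$ only within the $\cH^{d-1}$-null set $Z \cup (H_{ij}\cap\partial\Omega)$, so $w_{ij}=\cH^{d-1}(F_{ij}) \leq C$. As $F_{ij}$ is relatively open in $H_{ij}$, it is nonempty exactly when $\{i,j\}\in E$.

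Setting $c_0=1$ in the unit case, both choices in \eqref{eq:weights} satisfy
\begin{equation}
\label{eq:sandwich}
c_0 \leq a_{ij} \leq c_0+n^{(d-1)/d}w_{ij} \leq Cn, \quad \{i,j\}\in E.
\end{equation}

\subsection{Spacing of the design points}

If $s\in\Omega$ and $0<\rho\leq\sqrt d$, then shrinking $\Omega$ towards $s$ by the factor $\rho/\sqrt d$ gives a subset of $\Omega \cap B(s,\rho)$. Hence
\begin{equation}
\label{eq:ball}
\mu\big(\Omega\cap B(s,\rho)\big) \geq c\rho^d
\quad\text{and}\quad
\big(1-P(B(s,\rho))\big)^{n-2} \leq e^{-cn\rho^d}.
\end{equation}
Next, split $\Omega$ into $m^d$ equal cubes of diameter $r$, where
\[
m = \bigg\lfloor \Big(\frac{p_{\min}n}{200\log n}\Big)^{1/d} \bigg\rfloor, \qquad
r = \frac{\sqrt d}{m} \leq C\Big(\frac{\log n}{n}\Big)^{1/d}.
\]
The number of points among $x_3,\dots,x_n$ in a given cube is binomial, with mean $\nu \in [100\log n, C\log n]$. By Chernoff's bound it falls outside $[\nu/2,3\nu/2]$ with probability at most $2e^{-\nu/12}\leq 2n^{-8}$. There are at most $n/2$ cubes. So, for a suitable constant $C_0$, the event
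\[
\cG = \{\text{each cube contains between $2$ and $C_0\log n$ design points}\}
\]
satisfies
\begin{equation}
\label{eq:good}
\P(\cG^c \mid x_1,x_2) \leq n^{-7}.
\end{equation}
On $\cG$, every point of $\Omega$ has a design point within distance $r$. Thus $V_i$ and all faces $F_{ij}$ lie within distance $r$ of $x_i$.

\subsection{Increments of BV functions}

Total variation enters the upper bound only through the following standard estimate.

\begin{lemma}
\label{lem:increments}
Let $X,X'$ be independent draws from $P$. For all $f\in\BV(\Omega)$ and $t>0$,
\[
\E\Big[|f(X)-f(X')|\,e^{-t\|X-X'\|^d}\Big] \leq Ct^{-1-1/d}\TV(f).
\]
In particular, taking $t=1$, we have $\E|f(X)-f(X')|\leq C\TV(f)$.
\end{lemma}

\begin{proof}
For smooth $f$ and $h\in\R^d$, convexity of $\Omega$ gives
\[
\int_{\Omega\cap(\Omega-h)} |f(x+h)-f(x)|\,dx
\leq \|h\|\int_0^1\!\int_{\Omega\cap(\Omega-h)} \|\nabla f(x+vh)\|\,dx\,dv
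\leq \|h\|\TV(f).
\]
Every $f \in \BV(\Omega)$ is the $L^1$ limit of functions $f_k\in C^\infty(\Omega)$ with $\TV(f_k)\to\TV(f)$ \citep[Theorem 5.3]{evans}, so the inequality between the outer terms extends to $\BV(\Omega)$. The expectation is therefore at most $p_{\max}^2\TV(f)\int_{\R^d}\|h\|e^{-t\|h\|^d}dh = Ct^{-1-1/d}\TV(f)$.
\end{proof}

\section{Asymptotics for the Voronoi TV functional}
\label{sec:asymptotics}

Before turning to estimation, we record the limit of discrete TV with the unmodified weights $w$. Let $\mu_d$ be the volume of the unit ball in $\R^d$, and $\eta_{d-2}$ the surface measure of the unit sphere in $\R^{d-1}$.

\begin{theorem}
\label{thm:limit}
Suppose that $p$ is continuous almost everywhere. For each $f$ in the Sobolev space $W^{1,1}(\Omega)$, as $n\to\infty$,
\[
\DTV\big(f(x_{1:n});w\big) \to c_d\int_\Omega\|\nabla f(x)\|\,dx
\]
in $L^1$, and hence in probability, where
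\[
c_d = \frac{\eta_{d-2}^2}{d-1}\int_0^\infty\!\!\int_0^\infty t^d b^{d-2}\exp\Big(-\mu_d\big(t^2/4+b^2\big)^{d/2}\Big)\,db\,dt.
\]
\end{theorem}

The proof is in Appendix \ref{app:limit}.

\begin{remark}
\citet{hgt} obtain convergence in probability for Lipschitz $p$ and for $f$ of finite $C^2$ norm. They approximate the functional by a U-statistic, and its mean by a nonlocal TV functional, with separate estimates near $\partial\Omega$. Our proof needs none of these steps.
\end{remark}

\section{Estimation theory for BV classes}
\label{sec:estimation}

\subsection{Minimax error: upper and lower bounds}

The following is our main result. Let $\ell_n=(\log n)^{3/2}$ if $d=2$, and $\ell_n=\log n$ if $d\geq3$.

\begin{theorem}
\label{thm:upper}
Under model \eqref{eq:model} and Assumption A1, let $\hat f$ be the Voronoigram \eqref{eq:estimator} with either choice of weights in \eqref{eq:weights}. There are constants $C_1,C,n_0$, depending only on $d,p_{\min},p_{\max},c_0$, such that for all $n\geq n_0$, $\gamma\geq C_1\sigma\ell_n$ and $f_0\in\BV_\infty(L,M)$,
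\begin{equation}
\label{eq:upper}
\E\|\hat f-f_0\|_{L^2(P)}^2 \leq C\bigg(
\frac{\gamma L\log n}{n^{1/d}} + \frac{\sigma^2\log n}{n} + \frac{LM}{n^{1/d}} \bigg).
\end{equation}
\end{theorem}

The rate $n^{-1/d}$ cannot be improved, as the next result shows.

\begin{theorem}
\label{thm:lower}
Let $N=nM^2/\sigma^2$, and suppose that $K^{-1}N^{-(d-1)/d}\leq L/M\leq KN^{1/d}$ for some $K\geq1$. There is a constant $c_K>0$, depending only on $K,d,p_{\min},p_{\max}$, such that every estimator $\tilde f$ satisfies
\[
\sup_{f_0\in\BV_\infty(L,M)}\E\|\tilde f-f_0\|_{L^2(P)}^2 \geq c_K LMN^{-1/d}.
\]
\end{theorem}

Theorem \ref{thm:lower} is the lower bound of \citet{hgt}, with the dependence on $\sigma$ and $M$ written out. Its proof was already short, and we recall it in Appendix \ref{app:lower} only for completeness. Theorem \ref{thm:upper} is proved in the next two subsections, after two remarks.

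\begin{remark}
Theorem \ref{thm:upper} contains \eqref{eq:hgt}. For any $\kappa>0$ and $\alpha>1$, the choice $\gamma=\kappa\sigma(\log n)^{1/2+\alpha}$ exceeds $C_1\sigma\ell_n$ for large $n$, because $1/2+\alpha>3/2$. Up to the constant $\kappa$, the first and third terms in \eqref{eq:upper} are then those of \eqref{eq:hgt} divided by $(\log n)^{1+1/d}$. The second is at most $(\log n)^{1+\alpha}/n$ once $(\log n)^\alpha\geq\sigma^2$.
\end{remark}

\begin{remark}
With $\gamma=C_1\sigma\ell_n$, the leading term has $\log n$ to the power $5/2$ for $d=2$, and $2$ for $d\geq3$. In \eqref{eq:hgt} the power exceeds $7/2+1/d$.
\end{remark}

\subsection{Analysis of the Voronoigram: risk at the design points}
\label{sub:empirical}

For an edge $e=\{j,k\}\in E$ with $j<k$, write $(D\theta)_e=\theta_j-\theta_k$ and $F_e=F_{jk}$. We begin with the key step, which recovers $\theta$ from $D\theta$ up to a constant.

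\begin{lemma}
\label{lem:segments}
On $\cG$, there are numbers $\phi_{ie}$, depending only on the design, such that
\begin{equation}
\label{eq:inverse}
\theta_i-\int_\Omega f_\theta(u)\,du = \sum_{e\in E}\phi_{ie}(D\theta)_e
\quad\text{for all $\theta\in\R^n$ and $i=1,\dots,n$},
\end{equation}
and $\sum_{i=1}^n\phi_{ie}^2\leq C\ell_n^2/\log n$ for every $e\in E$.
\end{lemma}

\begin{proof}
Define the shadow cast by the face $F_e$ when it is lit from $x_i$:
\[
S_{ie} = \{u\in\Omega : \text{the segment $[x_i,u]$ meets $F_e$}\}.
\]
For $e=\{j,k\}$ with $j<k$, let $\varepsilon_{ie}=1$ if $x_i$ is closer to $x_j$ than to $x_k$, and $\varepsilon_{ie}=-1$ otherwise. We take $\phi_{ie}=\varepsilon_{ie}\,\mu(S_{ie})$.

\emph{The identity.} Fix $i$. Almost every $u\in\Omega$ lies on no bisector, and on no affine hull of $x_i$ with one of the subspaces forming $Z$, as these sets have dimension at most $d-1$. For such $u$, the segment $[x_i,u]$ starts in the open cell $V_i$, avoids $Z$ after its starting point, and meets each bisector at most once. So it passes from cell to cell only through faces, and it crosses each face at most once, in the direction recorded by $\varepsilon_{ie}$. Adding up the jumps of $f_\theta$ along the segment gives
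\[
\theta_i-f_\theta(u) = \sum_{e\in E}\varepsilon_{ie}\,1\{u\in S_{ie}\}\,(D\theta)_e.
\]
Integrating over $u$ yields \eqref{eq:inverse}.

\emph{The size of a shadow.} Fix $e=\{j,k\}$, and suppose that $\rho=\|x_i-x_j\|\geq2r$. If $u\in S_{ie}$, then some point $s=x_i+t(u-x_i)$ with $t \in (0,1]$ is within distance $r$ of $x_j$. It follows that $t\sqrt d\geq\|s-x_i\|\geq\rho/2$, and that $u$ is within distance $r/t\leq2\sqrt d\,r/\rho$ of the line through $x_i$ and $x_j$. Thus $S_{ie}$ lies in a cylinder of radius $2\sqrt d\,r/\rho$ and length $\sqrt d$, and
\[
|\phi_{ie}| \leq C(r/\rho)^{d-1}.
\]

\emph{The sum of squares.} The shells $\{x:(q-1)r\leq\|x-x_j\|<qr\}$, $q=1,\dots,m$, cover $\Omega$. If $x_i$ is in shell $q$, then $|\phi_{ie}|\leq Cq^{1-d}$; for $q\leq2$ this is just $|\phi_{ie}|\leq1$. The cubes meeting shell $q$ lie in a shell of outer radius $(q+1)r$ and thickness at most $3r$. Comparing volumes, there are at most $Cq^{d-1}$ of them, and each holds at most $C_0\log n$ design points. Therefore
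\[
\sum_{i=1}^n\phi_{ie}^2 \leq C\log n\sum_{q=1}^m q^{d-1}q^{2(1-d)} = C\log n\sum_{q=1}^m q^{1-d} \leq \frac{C\ell_n^2}{\log n}. \qedhere
\]
\end{proof}

The usual basic inequality now bounds the error at the design points. From here on, let $\theta_0=f_0(x_{1:n})$ and $T_0=\DTV(\theta_0;a)$.

\begin{lemma}
\label{lem:empirical}
If $\gamma\geq C_1\sigma\ell_n$ for a large enough constant $C_1$, then
\[
\E\big[\|\hat\theta-\theta_0\|^2 \,\big|\, x_{1:n}\big] \leq 8\gamma T_0 +
\begin{cases}
11\sigma^2 & \text{on $\cG$}, \\
4n\sigma^2 & \text{on $\cG^c$}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Condition on the design, and let $\Delta=\hat\theta-\theta_0$. Comparing the criterion in \eqref{eq:estimator} at $\hat\theta$ and at $\theta_0$ gives
\begin{equation}
\label{eq:basic}
\tfrac12\|\Delta\|^2 \leq \langle z,\Delta\rangle+\gamma T_0-\gamma\DTV(\hat\theta;a).
\end{equation}
Since $\langle z,\Delta\rangle\leq\|z\|^2+\|\Delta\|^2/4$, we always have $\|\Delta\|^2\leq4\|z\|^2+4\gamma T_0$. This settles the second case.

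On $\cG$, put $\xi_e=\sum_i(z_i-\bar z)\phi_{ie}$. Centering is an orthogonal projection, so $\xi_e$ is a mean zero Gaussian with variance at most $\sigma^2\sum_i\phi_{ie}^2\leq C\sigma^2\ell_n^2/\log n$. By a union bound, the event $A=\{\max_e|\xi_e|\leq c_0\gamma\}$ fails with probability at most $n^2\exp(-cC_1^2\log n)$, which is at most $n^{-2}$ for large $C_1$.

Apply \eqref{eq:inverse} to $\Delta$, multiply by $z_i-\bar z$, and sum over $i$. The integral drops out because $\sum_i (z_i-\bar z)=0$. On $A$, as $a_{ij}\geq c_0$, we get
\[
\sum_{i=1}^n(z_i-\bar z)\Delta_i = \sum_{e\in E}\xi_e(D\Delta)_e
\leq \gamma\DTV(\Delta;a) \leq \gamma\DTV(\hat\theta;a)+\gamma T_0.
\]
Also $\bar z\sum_i\Delta_i\leq n\bar z^2+\|\Delta\|^2/4$. Substituting both bounds in \eqref{eq:basic} shows that $\|\Delta\|^2\leq4n\bar z^2+8\gamma T_0$ on $A$. Finally, $\E[n\bar z^2]=\sigma^2$ and $\E\|z\|^4\leq3n^2\sigma^4$, so by Cauchy--Schwarz,
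\[
\E\|\Delta\|^2 \leq 8\gamma T_0+4\sigma^2+4\,\E\big[\|z\|^21_{A^c}\big] \leq 8\gamma T_0+(4+4\sqrt3)\sigma^2. \qedhere
\]
\end{proof}

Next we bound the mean of the discrete TV.

\begin{lemma}
\label{lem:dtv}
For all $f\in\BV(\Omega)$, we have $\E\DTV(f(x_{1:n});a)\leq Cn^{(d-1)/d}\TV(f)$.
\end{lemma}

\begin{proof}
Condition on $x_1,x_2$, and let $\rho=\|x_1-x_2\|$. A point $s\in\Omega\cap H_{12}$ belongs to $F_{12}$ exactly when $x_3,\dots,x_n$ are all farther from $s$ than $x_1$ is. By Fubini's theorem,
\begin{equation}
\label{eq:face}
\E[w_{12}\mid x_1,x_2] = \int_{\Omega\cap H_{12}}\big(1-P(B(s,\|s-x_1\|))\big)^{n-2}\,d\cH^{d-1}(s).
\end{equation}
Writing $s=(x_1+x_2)/2+v$, we have $\|s-x_1\|\geq\max\{\rho/2,\|v\|\}$. So \eqref{eq:ball} gives
\[
\E[w_{12}\mid x_1,x_2] \leq e^{-cn\rho^d}\int_{\R^{d-1}}e^{-cn\|v\|^d}dv = Cn^{-(d-1)/d}e^{-cn\rho^d}.
\]

Now call a ball empty if it contains none of $x_3,\dots,x_n$, and let $W$ be the set of $u\in\Omega\cap B(x_1,\rho)$ for which $B(u,\rho/4)$ is empty. By \eqref{eq:ball}, its expected volume is at most $C\rho^de^{-cn\rho^d}$. If $\{1,2\}\in E$, pick $s\in F_{12}$. Shrinking the empty ball $B(s,\|s-x_1\|)$ towards $x_1$ gives an empty ball $B(s',\rho/2)$ with $s'\in\Omega$ and $\|s'-x_1\|=\rho/2$. Then $W \supseteq \Omega\cap B(s',\rho/4)$, so $\mu(W)\geq c\rho^d$. By Markov's inequality,
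\[
\P\big(\{1,2\}\in E\mid x_1,x_2\big) \leq Ce^{-cn\rho^d}.
\]
The last two displays, together with \eqref{eq:sandwich}, symmetry and Lemma \ref{lem:increments}, give
\[
\E\DTV(f(x_{1:n});a) \leq Cn^2\,\E\Big[|f(x_1)-f(x_2)|\,e^{-cn\|x_1-x_2\|^d}\Big] \leq Cn^{1-1/d}\TV(f). \qedhere
\]
\end{proof}

\subsection{Analysis of the Voronoigram: $L^2(P)$ risk}
\label{sub:population}

It remains to move off the design points. The function $f_{\theta_0}$ is the nearest neighbor extrapolant of the noiseless values, and the bound on its error is the only place where $M$ is used.

\begin{lemma}
\label{lem:extrapolate}
For all $f_0\in\BV_\infty(L,M)$, we have $\E\|f_{\theta_0}-f_0\|_{L^2(P)}^2\leq CLMn^{-1/d}$.
\end{lemma}

\begin{proof}
Let $X\sim P$ be independent of the design. If $X\in V_1$, then $B(X,\|X-x_1\|)$ contains no design point. By symmetry, \eqref{eq:ball} and Lemma \ref{lem:increments}, the expectation in question is
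\[
n\,\E\Big[|f_0(x_1)-f_0(X)|^2\,1\{X\in V_1\}\Big]
\leq 2Mn\,\E\Big[|f_0(x_1)-f_0(X)|\,e^{-cn\|X-x_1\|^d}\Big]
\leq \frac{CLM}{n^{1/d}}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Both $\hat f$ and $f_{\theta_0}$ are constant on cells, so $\|\hat f-f_{\theta_0}\|_{L^2(P)}^2\leq\max_iP(V_i)\,\|\hat\theta-\theta_0\|^2$. The maximum is at most $Cr^d\leq C(\log n)/n$ on $\cG$, and at most $1$ otherwise. By Lemma \ref{lem:empirical},
\[
\E\|\hat f-f_{\theta_0}\|_{L^2(P)}^2
\leq \frac{C\log n}{n}\big(\sigma^2+\gamma\,\E T_0\big)
+ 4n\sigma^2\,\P(\cG^c)+8\gamma\,\E[T_01_{\cG^c}].
\]
Lemma \ref{lem:dtv} gives $\E T_0\leq CLn^{1-1/d}$. For the last two terms, \eqref{eq:sandwich}, \eqref{eq:good} and Lemma \ref{lem:increments} give $\P(\cG^c)\leq n^{-7}$ and
\[
\E[T_01_{\cG^c}] \leq Cn^3\,\E\Big[|f_0(x_1)-f_0(x_2)|\,\P(\cG^c\mid x_1,x_2)\Big] \leq CLn^{-4}.
\]
Hence $\E\|\hat f-f_{\theta_0}\|_{L^2(P)}^2$ is bounded by the first two terms of \eqref{eq:upper}. Lemma \ref{lem:extrapolate} and the triangle inequality complete the proof.
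\end{proof}

\section{Discussion}

We have shown that the minimax rate of the Voronoigram can be derived without leaving the Voronoi graph. Because the cells tile a convex domain, straight segments provide paths in the graph, and the chance that such a path uses a given edge is a Euclidean volume. Bounding these volumes takes the place of spectral analysis.

The proof also shows where the remaining restrictions enter. The lower bound $a_{ij}\geq c_0$ is used once, in Lemma \ref{lem:empirical}. For this reason our risk bound, like the original one, does not cover the unclipped weights. The log factors come from the cube counts in Lemma \ref{lem:segments}, the harmonic sum there when $d=2$, the maximum over edges, and the volume of the largest cell. We do not claim that their total power is optimal.

\appendix

\section{Proof of Theorem \ref{thm:limit}}
\label{app:limit}

Write $U_n(f)=\DTV(f(x_{1:n});w)$. This is a seminorm in $f$, and Lemma \ref{lem:dtv} with clipped weights gives
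\[
\E|U_n(f)-U_n(g)| \leq \E U_n(f-g) \leq C\int_\Omega\|\nabla f-\nabla g\|\,dx.
\]
Since $C^\infty(\overline\Omega)$ is dense in $W^{1,1}(\Omega)$ \citep[Theorem 4.3]{evans}, we may assume that $f\in C^\infty(\overline\Omega)$, and we let constants depend on $f$. It suffices to find the limit of the mean of $U_n=U_n(f)$, and to show that its variance tends to zero.

\paragraph{Step 1: The mean.}
Let $\epsilon=n^{-1/d}$. In \eqref{eq:face}, substitute $x_1=x$, $x_2=x+\epsilon u$ and $s=x+\epsilon v$, so that $v$ ranges over the hyperplane $H_u=\{v:\|v\|=\|v-u\|\}$. Writing $dv$ for surface measure,
\[
\E U_n = \frac{n-1}{2n}\int_\Omega\int_{\R^d}\int_{H_u}
\frac{|f(x+\epsilon u)-f(x)|}{\epsilon}\,p(x)\,p(x+\epsilon u)
\big(1-P(B(x+\epsilon v,\epsilon\|v\|))\big)^{n-2}\,dv\,du\,dx,
\]
where the integrand is taken to be zero unless $x+\epsilon u$ and $x+\epsilon v$ lie in $\Omega$. By \eqref{eq:ball}, the integrand is at most $C\|u\|e^{-c\|v\|^d}$. This is integrable, since $\|v\|^2=\|u\|^2/4+\|v-u/2\|^2$ on $H_u$. If $p$ is continuous at $x$, then $nP(B(x+\epsilon v,\epsilon\|v\|))\to p(x)\mu_d\|v\|^d$. By dominated convergence,
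\[
\E U_n \to \frac12\int_\Omega p(x)^2\int_{\R^d}\int_{H_u}|\langle\nabla f(x),u\rangle|\,e^{-p(x)\mu_d\|v\|^d}\,dv\,du\,dx.
\]
Rescaling $u$ and $v$ by $p(x)^{-1/d}$ removes $p(x)$ from the exponent and cancels the factor $p(x)^2$. Now use polar coordinates, with $t=\|u\|$ and $b=\|v-u/2\|$. The integral of $|\langle\nabla f(x),\cdot\rangle|$ over the unit sphere is $2\eta_{d-2}\|\nabla f(x)\|/(d-1)$, so the limit equals $c_d\int_\Omega\|\nabla f(x)\|\,dx$.

\paragraph{Step 2: The variance.}
We use the Efron--Stein inequality in the following form \citep[Theorem 3.1]{boucheron}. If $U$ and $U^{(1)},\dots,U^{(n)}$ are square integrable functions of independent variables $x_1,\dots,x_n$, and $U^{(i)}$ does not depend on $x_i$, then $\Var U\leq\sum_i\E(U-U^{(i)})^2$. By symmetry, $\Var U_n\leq n\,\E(U_n-U_n')^2$, where $U_n'$ is the same functional computed from $x_2,\dots,x_n$.

On $\cG$, every cube is still occupied once $x_1$ is deleted. So in both diagrams each face lies within distance $r$ of its two design points, and each term $w_{jk}|f(x_j)-f(x_k)|$ is at most $Cr^{d-1}\cdot r$. The term of a pair $\{j,k\}$ can differ between the diagrams only if, in one of them, its face contains a point $s$ with $\|s-x_1\|\leq\|s-x_j\|$. This places $x_j$ and $x_k$ within distance $2r$ of $x_1$, and there are at most $C(\log n)^2$ such pairs. Thus $|U_n-U_n'|\leq C(\log n)^3/n$ on $\cG$. As $U_n,U_n'\leq Cn^2$ always, \eqref{eq:good} gives
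\[
\Var U_n \leq \frac{C(\log n)^6}{n}+Cn^5\,\P(\cG^c) \to 0,
\]
which completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We use Assouad's method, as do \citet{hgt} following \citet{delalamo}. Constants here may depend on $K$. The hypothesis forces $N\geq K^{-2}$, so $q=\lceil N^{1/d}\rceil\asymp N^{1/d}$. It also gives $K^{-1}\leq Lq^{d-1}/M\leq Kq^d$, so $k=\min\{\lceil Lq^{d-1}/M\rceil,q^d\}\asymp Lq^{d-1}/M$. Take disjoint cubes $Q_1,\dots,Q_k\subseteq\Omega$ of side $1/q$, and set
\[
g_\omega=\delta M\sum_{l=1}^k\omega_l1_{Q_l}, \quad \omega\in\{0,1\}^k.
\]
Since $\TV(g_\omega)\leq2d\delta Mkq^{1-d}$, all these functions belong to $\BV_\infty(L,M)$ for a small enough constant $\delta>0$. We also require $\delta^2p_{\max}\leq1$.

Suppose that $\omega$ and $\omega'$ differ only in coordinate $l$. The Kullback--Leibler divergence between the two laws of the data is $N\delta^2P(Q_l)/2\leq1/2$. By Pinsker's inequality, the minimum of their densities integrates to at least $1/2$. For any function $\tilde f$,
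\[
\int_{Q_l}(\tilde f-g_\omega)^2\,dP+\int_{Q_l}(\tilde f-g_{\omega'})^2\,dP \geq \frac{\delta^2M^2P(Q_l)}{2}.
\]
So the two risks on $Q_l$ of any estimator add up to at least $\delta^2M^2P(Q_l)/4$. Averaging over $\omega$ and summing over $l$, the largest risk is at least $\delta^2M^2p_{\min}kq^{-d}/8\asymp LMN^{-1/d}$. \qed

\end{document}
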